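\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\mC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{When Can KL Divergence Be Estimated and Attributed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of the KL divergence between $R$ and $P$ are commonly built on a class $\W$ of candidate importance weights $R/P$, with no assumption on $P$. We determine, for every class of bounded weights, whether the divergence can be estimated. The answer is given by a new combinatorial parameter, the \emph{straddle dimension}: a fat-shattering dimension in which the witness must itself belong to $\W$. For estimators that tolerate a little misspecification, the sample complexity is linear in this dimension, up to logarithms and powers of the accuracy. The same holds for every $f$-divergence.

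The characterization has two consequences. First, KL divergence can be estimated if and only if the weights can be learned with \emph{two guesses} at each point, which is strictly weaker than learning them. Second, whenever the total divergence can be estimated, one can also achieve the \emph{ideal} multi-group attribution of Gopalan et al.\ \cite{GNRSW}. For straddle dimension $d$ and sub-populations of VC dimension $V$, this takes $\tilde O((d+V)/\eps^2)$ samples.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that an auditor holds loan records from two years, drawn from distributions $P$ and $R$ over a domain $\X$ of applicant profiles. She wants to know how far the population moved, and which groups account for the movement. The profiles are too rich for her to model either distribution. What she may have is a model of the change: a class $\W$ of functions, one of which approximates the importance weights $w^*=R/P$. This is the setting of Nguyen, Wainwright and Jordan \cite{NWJ}, and it is natural because
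\[
\KL RP=\E_P[f(w^*(x))],\qquad f(t)=t\log t .
\]
Other convex functions $f$ give the $f$-divergences $D_f(R\|P)$.

Without a model, the number of samples must grow with the domain \cite{BFRSW,VV}. If $\W$ is small enough for $w^*$ to be learned, the divergence can be estimated \cite{NWJ}. This paper locates the boundary between the two situations.

\subsection{Ideal multi-group attribution}

Gopalan, Narodytska, Reingold, Sharan and Wieder \cite{GNRSW} asked for a single reweighting $Q$ of $P$ that reports the right divergence on every member of a family $\mC$ of overlapping sub-populations. Here is their ideal requirement, with slack added.

\begin{definition}
A distribution $Q$ gives \emph{$\eps$-ideal attribution} for $(P,R,\mC)$ if every $C\in\mC$ of positive mass satisfies
\[
|Q(C)-R(C)|\le\eps,\qquad \big|\KL{Q|_C}{P|_C}-\KL{R|_C}{P|_C}\big|\le \eps/R(C).
\]
\end{definition}

They observed that this is unattainable in general. They replaced it by the Pythagorean identity
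\[
\KL{R|_C}{P|_C}\approx\KL{R|_C}{Q|_C}+\KL{Q|_C}{P|_C},
\]
which they derived from multicalibration. Under that identity the reported divergence falls short by $\KL{R|_C}{Q|_C}$. So a Pythagorean model is ideal only if it has learned $R$. We will see that ideal attribution does not require this.

\subsection{Another view of variational estimators}

Attach a line $\ell_x(t)=\alpha(x)+\beta(x)t$ to every point $x$. For every set $C$,
\begin{equation}\label{eq:linear}
\E_P[1_C(x)\,\ell_x(w^*(x))]=\E_P[1_C\alpha]+\E_R[1_C\beta],
\end{equation}
and the right side is easy to estimate. The estimator of \cite{NWJ} takes $\ell_x$ to be the \emph{tangent} to $f$ at a guess for $w^*(x)$. Tangents lie below $f$, so one can maximize over guesses without overestimating. The price is that the guess must be right.

A \emph{secant} is right at two places. Let $\W=\{1/2,2\}^{\X}$, so that an arbitrary hidden set has weight $2$. That set cannot be learned. But $t\log t$ agrees with $\frac{\log2}{3}(5t-4)$ at both values, so \eqref{eq:linear} gives the contribution of every group.

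Now add the single function $w\equiv1$ to this class. On a large domain, random weights from $\{1/2,2\}$ with mean $1$ look like the constant $1$, and estimation becomes impossible. We show that this is the only kind of obstruction, and that when it is absent one can learn suitable secants.

\section{Overview of our results}

\subsection{A dimension that characterizes estimation}

Fix $B\ge2$, the interval $I=[1/B,B]$ and a convex function $f:(0,\infty)\to\mathbb R$. Constants depend only on $B$ and $f$. Let $\X$ be countable, and let $\W$ be any nonempty class of functions $\X\to I$.

The class is chosen before $P$ is known, so its members cannot be expected to satisfy $\E_P[w]=1$. We add one point $\bot$, about which $\W$ says nothing, to take up the slack. A pair $(P,R)$ on $\X^+=\X\cup\{\bot\}$ is \emph{$\eta$-close} to $\W$ if $R=w^*\cdot P$ with $w^*:\X^+\to I$, and
\[
\sum_{x\in\X}P(x)\,|w^*(x)-w(x)|\le\eta\quad\text{for some }w\in\W .
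\]
Our upper bounds include the case $P(\bot)=0$. Our general lower bounds use $\bot$, and they need some such device: without it, a class whose weights all exceed $1$ models no pair exactly. Corollary~\ref{cor:fat} treats the other usual convention, in which the weights are rescaled.

Let $n_f(\W,\eps,\eta)$ be the least $n$ such that some estimator, given $n$ samples from each of $P$ and $R$, is within $\eps$ of $D_f(R\|P)$ with probability $2/3$ for every $\eta$-close pair.

For $a<b$ let $\ell_{a,b}$ be the line that agrees with $f$ at $a$ and $b$. Let $\ell_{a,a}$ be a fixed supporting line at $a$, which we call the tangent. For $a\le c\le b$ the \emph{Jensen gap} is $J(a,c,b)=\ell_{a,b}(c)-f(c)$.

\begin{definition}
$\W$ \emph{$\eps$-straddles} $x_1,\dots,x_d$ if there are $g\in\W$ and numbers $a_i<g(x_i)<b_i$ in $I$ such that
\begin{enumerate}
\item $J(a_i,g(x_i),b_i)\ge\eps$ for all $i$;
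\item for every $S\subseteq[d]$, some $w\in\W$ has $w(x_i)\ge b_i$ for $i\in S$ and $w(x_i)\le a_i$ for $i\notin S$.
\end{enumerate}
The \emph{straddle dimension} $\sd_f(\W,\eps)$ is the supremum of such $d$.
\end{definition}

The essential requirement is $g\in\W$. The class $\{1/2,2\}^\X$ shatters every finite set, yet it has straddle dimension $0$.

\begin{theorem}\label{thm:main}
There is a constant $K$ such that the following holds for every $\W$, every $0<\eps<1$ and every $0\le\eta\le\eps/K$. Put $d=1+\sd_f(\W,\eps/K)$, and let $N$ be any integer with $2\le N\le\sd_f(\W,K\eps)$. Then
\begin{align}
n_f(\W,\eps,\eta)&= O\Big(\frac d{\eps^2}\log^3\frac{2d}\eps\Big),\label{eq:ub}\\
n_f(\W,\eps,\eta)&\ge\Omega\Big(\frac{\sqrt N}{\log N}+\frac{\eta N}{\log^4N}\Big)-O(\eps^{-2}).\label{eq:lb}
\end{align}
If $\W$ or $\log\W$ is convex, then $n_f(\W,\eps,0)\ge\Omega(N/\log^2N)-O(\eps^{-2})$.
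\end{theorem}

Thus $D_f$ can be estimated to every accuracy exactly when the straddle dimension is finite at every scale. For fixed $\eps$ and $\eta>0$, both bounds are nearly linear in the dimension. Two other features of the theorem cannot be improved.

\begin{proposition}\label{prop:tight}
Let $f(t)=t\log t$, and let $d$ be large.
\begin{enumerate}
\item Some class has straddle dimension at most $d$ at all scales, and $n_f(\W,\eps,0)=\Omega(d/(\eps\log d)^2)$ for all $\eps\le1/(K\log d)$.
\item Some class has straddle dimension $d$ at a constant scale, and $n_f(\W,\eps,0)=O(\sqrt d/\eps+1/\eps^2)$.
\end{enumerate}
\end{proposition}

\subsection{Ideal attribution from estimation}

From here to the end of this section, $f(t)=t\log t$.

\begin{theorem}\label{thm:attr}
Let $d=1+\sd_f(\W,\eps/K)$, and let $\mC$ have VC dimension $V$. There is an algorithm that takes $\tilde O((d+V)/\eps^2)$ samples and outputs $\tilde w:\X^+\to I$ with the following guarantee. For every $(\eps/K)$-close pair, with probability $0.9$, the distribution $Q\propto\tilde w\cdot P$ gives $\eps$-ideal attribution for $(P,R,\mC)$.
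\end{theorem}

\subsection{Estimation is learning with two guesses}

\begin{theorem}\label{thm:equiv}
The following are equivalent. In (1)--(3), the task is to be solved for every $\eps>0$, with one finite sample size for all $0$-close pairs.
\begin{enumerate}
\item $\KL RP$ can be estimated within $\eps$.
\item For every $\mC$ of finite VC dimension, one can find $I$-valued weights that give $\eps$-ideal attribution with probability $0.9$.
\item One can find $u,v:\X^+\to I$ with $\E_P\min(|w^*-u|,|w^*-v|)\le\eps$ with probability $0.9$.
\item $\sd_f(\W,\eps)<\infty$ for every $\eps>0$.
\end{enumerate}
\end{theorem}

For many models the second guess is of no use. Estimating the one number $\KL RP$ then requires finite fat-shattering dimension, the classical condition for learning the whole function \cite{KS,ABCH}.

\begin{corollary}\label{cor:fat}
In each of the following settings, KL divergence can be estimated if and only if $\W$ has finite fat-shattering dimension at every scale.
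\begin{enumerate}
\item $\W$ or $\log\W$ is convex.
\item $\W$ is arbitrary, there is no point $\bot$, and the promise is that $R\propto w\cdot P$ for some $w\in\W$.
\end{enumerate}
\end{corollary}

\subsection{Summary of our contributions}

\begin{enumerate}
\item Section~\ref{sec:upper} gives a variational estimator that uses secants, and proves \eqref{eq:ub}.
\item Section~\ref{sec:attr} turns its output into a model with ideal attribution.
\item Section~\ref{sec:lower} proves the lower bounds, for every class.
\end{enumerate}
Section~\ref{sec:related} discusses earlier work. Appendix~\ref{app} proves Theorem~\ref{thm:equiv}, Corollary~\ref{cor:fat} and Proposition~\ref{prop:tight}.

\section{Notation and Definitions}

\paragraph{Lines.} Fix a constant $\Lambda\ge3$ such that each line $\ell_{a,b}(t)=\alpha+\beta t$ with $a,b\in I$ has $|\alpha|,|\beta|\le\Lambda$, and $|\ell_{a,b}-f|\le\Lambda$ on $I$. Then $f$ is $\Lambda$-Lipschitz on $I$. By convexity, $\ell_{a,b}\ge f$ on $[a,b]$ and $\ell_{a,b}\le f$ elsewhere. Also $J(a,c,b)$ does not decrease when $[a,b]$ grows. If $Z\in\{a,b\}$ has mean $c$, then $\E f(Z)-f(c)=J(a,c,b)$.

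\begin{lemma}\label{lem:lip}
If two ordered triples in $I$ differ by at most $\delta$ in each entry, their Jensen gaps differ by at most $4\Lambda\delta$.
\end{lemma}
\begin{proof}
Call them $(a,c,b)$ and $(a',c',b')$. The function $\ell_{a,b}-f$ is $2\Lambda$-Lipschitz and vanishes at $a$ and $b$. So $|\ell_{a,b}-\ell_{a',b'}|\le2\Lambda\delta$ at $a'$ and $b'$, and hence at $c'$. Moving from $c'$ to $c$ costs another $2\Lambda\delta$.
\end{proof}

For $f(t)=t\log t$ and $a,b,t\in I$, the interpolation error formula gives
\begin{equation}\label{eq:interp}
f(t)-\ell_{a,b}(t)=\frac{(t-a)(t-b)}{2\zeta}\quad\text{for some }\zeta\in I.
\end{equation}

\paragraph{Classes.} $\W$ \emph{$\gamma$-shatters} $x_1,\dots,x_d$ if the second condition in the definition of straddling holds for some $a_i=r_i-\gamma$ and $b_i=r_i+\gamma$. The fat-shattering dimension at scale $\gamma$ is the supremum of such $d$. Let $\W^+$ consist of all extensions of members of $\W$ to $I$-valued functions on $\X^+$. Its straddle dimension exceeds that of $\W$ by at most one.

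\paragraph{Pooled samples.} A pooled sample $(x,y)$ is obtained by tossing a fair coin $y$, and drawing $x$ from $R$ if $y=1$ and from $P$ if $y=0$. Then $x\sim\mu=(P+R)/2$, and $\Pr[y=1\mid x]=w^*(x)/(1+w^*(x))$. Note that $P/2\le\mu\le BP$.

\paragraph{Standard tools.} We use the Hoeffding and Azuma inequalities, and the following facts.
\begin{itemize}
\item (Sauer) A family of VC dimension $V$ has at most $(n+1)^V$ traces on $n$ points.
\item (Vapnik--Chervonenkis) For such a family and a fixed bounded $\phi$, the empirical means of $1_C\phi$ on $n$ samples are uniformly accurate to $O(\sqrt{(V+1)\log n/n})$, with probability $0.999$.
\item (Hedge \cite{FS}) With $m$ experts and bounded gains, multiplicative weights has regret $O(\sqrt{n\log m})$ over $n$ rounds.
\end{itemize}

\section{Estimation from secants}\label{sec:upper}

This section proves that the lines in \eqref{eq:linear} can be learned.

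\begin{theorem}\label{thm:secant}
Let $0<\eps<1$ and $d=1+\sd_f(\W,\eps)$. There is an algorithm that takes $n=O(d\eps^{-2}\log^3(2d/\eps))$ pooled samples and outputs functions $u\le v$ from $\X^+$ to $I$. For every $\eta\ge0$ and every $\eta$-close pair, with probability $0.99$,
\[
\E_P\big|f(w^*(x))-\ell_{u(x),v(x)}(w^*(x))\big|=O(\eps+\eta).
\]
\end{theorem}

The bound \eqref{eq:ub} follows by running this algorithm at scale $\eps/K$, and estimating \eqref{eq:linear} for $C=\X^+$ from $O(\eps^{-2})$ fresh samples.

The proof has three steps. We first cover the class by a few boxes, each of which supplies secants that are accurate for its own members. These secants may overestimate other members of the class, so next we replace the harmful ones by tangents. Finally we maximize over the resulting lines, as a variational estimator would.

Until the last paragraph of the section, fix points $x_1,\dots,x_n$, and view $\W^+$ as a subset of $I^n$. Repeated points cause no trouble, since a straddled sequence cannot contain a repetition.

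\subsection{Covering by boxes}

The next lemma adapts the halving argument that Alon, Hanneke, Holzman and Moran \cite{AHHM} use for partial concept classes.

Let $\Sigma$ be an alphabet of size $q$. For $i\in[n]$ let $T_i$ be a set of triples $(a,c,b)\in\Sigma^3$ with $a\ne b$. A \emph{pattern} is a set $S\subseteq[n]$ together with a triple $(a_i,c_i,b_i)\in T_i$ for each $i\in S$. Its size is $|S|$. A set $F\subseteq\Sigma^n$ \emph{contains} the pattern if its projection to $S$ includes the vector $(c_i)_{i\in S}$ and all of $\prod_{i\in S}\{a_i,b_i\}$.

\begin{lemma}\label{lem:cover}
If $F$ contains no pattern of size greater than $d$, then $F$ is covered by at most $\exp(9d\log^2(nq+1))$ products $L_1\times\dots\times L_n$ in which $L_i^3\cap T_i=\emptyset$ for all $i$.
\end{lemma}
\begin{proof}
For $G\subseteq F$ let $s_i(G)$ count the patterns on subsets of $\{i,\dots,n\}$ that $G$ contains. The empty pattern counts when $G\neq\emptyset$. We have $s_1(F)\le(nq^3+1)^d$. Put
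\[
G_{i,z}=\{w\in G:w_i=z\},\qquad L_i(G)=\{z:\ s_{i+1}(G_{i,z})>\tfrac23s_i(G)\}.
\]

We claim that $L_i(G)^3\cap T_i=\emptyset$. Take $(a,c,b)\in T_i$. Let $m$ count the patterns on subsets of $\{i+1,\dots,n\}$ that are contained in all of $G_{i,a}$, $G_{i,c}$ and $G_{i,b}$. Adding $(a,c,b)$ at coordinate $i$ turns each of them into a pattern contained in $G$. Hence $s_i(G)\ge s_{i+1}(G)+m$, and
\[
s_{i+1}(G_{i,a})+s_{i+1}(G_{i,c})+s_{i+1}(G_{i,b})\le2s_{i+1}(G)+m\le2s_i(G).
\]
So $a,c,b$ are not all in $L_i(G)$.

Given $w\in F$, start with $G=F$ and scan $i=1,\dots,n$. If $w_i\in L_i(G)$, set $L_i=L_i(G)$. Otherwise call $i$ a mistake, set $L_i=\{w_i\}$, and replace $G$ by $G_{i,w_i}$. The resulting product contains $w$ and has the required form.

Since $w$ stays in $G$, the count $s_i(G)$ stays at least $1$. It never increases, and each mistake multiplies it by at most $2/3$. So there are at most $3d\log(nq^3+1)\le9d\log(nq+1)$ mistakes. The product is determined by the pairs $(i,w_i)$ at the mistakes, which gives the bound.
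\end{proof}

For a box $\prod_i[u_i,v_i]\subseteq I^n$, put $G_i=\ell_{u_i,v_i}-f$. This function is concave and vanishes at $u_i$ and $v_i$. A vector $w\in\W^+$ \emph{fits} the box if $w_i\in[u_i,v_i]$ and $G_i(w_i)<3\eps$ for all $i$. Write $\Gamma=d\log^2(n/\eps)$.

\begin{lemma}\label{lem:boxes}
There is a family of $e^{O(\Gamma)}$ boxes such that each $w\in\W^+$ fits one of them.
\end{lemma}
\begin{proof}
Round $\W^+$ down to the grid of spacing $\delta=\eps/(4\Lambda)$ that starts at $1/B$. Let $T_i$ consist of the grid triples $a<c<b$ with $J(a,c,b)\ge2\eps$.

Suppose the rounded class contains a pattern, and let $g\in\W^+$ round to $(c_i)$. By Lemma~\ref{lem:lip}, $J(a_i+\delta,g_i,b_i)\ge\eps$. So $\W^+$ $\eps$-straddles these coordinates, with thresholds $a_i+\delta$ and $b_i$. Hence patterns have size at most $d$.

Apply Lemma~\ref{lem:cover}, and turn each product into the box with $u_i=\min L_i$ and $v_i=\min(B,\max L_i+\delta)$. Every $z\in L_i$ has $J(\min L_i,z,\max L_i)<2\eps$. By Lemma~\ref{lem:lip} again, a vector whose rounding lies in the product fits the box.
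\end{proof}

\subsection{Removing the secants that overestimate}

Fix a box. At a coordinate where $\max G_i\ge4\eps$, let $[a_i,b_i]=\{t:G_i(t)\ge3\eps\}$. A fitting vector has $w_i<a_i$ or $w_i>b_i$. We call this its \emph{side} at $i$.

\begin{lemma}\label{lem:sides}
For each $g\in\W^+$, the fitting vectors have at most $(n+1)^d$ different sequences of sides on the set $\{i:G_i(g_i)\ge4\eps\}$.
\end{lemma}
\begin{proof}
Since $G_i(a_i)=G_i(b_i)=3\eps$, we have $J(a_i,g_i,b_i)=G_i(g_i)-3\eps\ge\eps$ on this set. So a subset on which all sequences of sides occur is $\eps$-straddled. Apply Sauer's lemma.
\end{proof}

Put $\tau=\eps/\log(\Lambda/\eps)$. We build disjoint sets $A_1,A_2,\dots\subseteq[n]$, writing $A$ for the union of those built so far. As long as some $g\in\W^+$ and $\gamma\ge8\eps$ satisfy
\[
|\{i\notin A:G_i(g_i)\ge\gamma\}|\ge\tau n/\gamma,
\]
take this set as the next $A_k$, and put $\gamma_k=\gamma$. The process stops after at most $n$ steps, and
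\begin{equation}\label{eq:budget}
\sum_k1/\gamma_k\le1/\tau .
\end{equation}
Each fitting vector $w$ now defines a \emph{critic}, which is a sequence of lines $\ell=(\ell_1,\dots,\ell_n)$. For $i\notin A$ the line is $\ell_{u_i,v_i}$. For $i\in A$ it is the tangent at $a_i$ if $w_i<a_i$, and the tangent at $b_i$ if $w_i>b_i$. We collect the critics of all the boxes.

\begin{lemma}\label{lem:critic}
Let $g\in\W^+$.
\begin{enumerate}
\item Every critic has $\sum_i(\ell_i(g_i)-f(g_i))_+\le9\eps n$.
\item Some critic has $f(g_i)-\ell_i(g_i)\le3\eps$ for all $i$.
\item In any box, if $i\in A_k$ and $G_i(g_i)<4\eps$, then one of the tangents at $a_i$ and $b_i$ is at least $\gamma_k/2$ below $f$ at $g_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Tangents contribute nothing to the sum in (1). By the stopping rule,
\[
\sum_{i\notin A}G_i(g_i)_+\le8\eps n+\int_{\min(8\eps,\Lambda)}^{\Lambda}\frac{\tau n}{\gamma}\,d\gamma\le9\eps n .
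\]

For $i\in A_k$ consider the line $H=\ell_{u_i,v_i}-\ell_{a_i,a_i}$. It lies above $G_i$, and $H(a_i)=3\eps$. A maximizer $t^*$ of $G_i$ has $t^*>a_i$ and $G_i(t^*)\ge\gamma_k$. So $H$ is increasing. As $f-\ell_{a_i,a_i}=H-G_i$, we get
\[
f-\ell_{a_i,a_i}\le3\eps\ \text{ on }[u_i,a_i],\qquad f-\ell_{a_i,a_i}\ge\gamma_k-G_i\ \text{ on }[t^*,B].
\]
The mirror statements hold for the tangent at $b_i$. The second inequality gives (3), since $4\eps\le\gamma_k/2$. For (2), take the critic that $g$ defines in a box that it fits. The first inequality handles $i\in A$, and for $i\notin A$ we have $\ell_i(g_i)\ge f(g_i)$.
\end{proof}

\subsection{Choosing a critic}

Let the $x_i$ come from pooled samples $(x_i,y_i)$, and continue to condition on them. Let $\omega_i\in\{0,1\}$ be independent fair coins. They will let us hide a test point in the sample. For a line $\ell(t)=\alpha+\beta t$ put
\[
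Z_i(\ell)=\omega_i\big(\alpha(1-y_i)+\beta y_i\big).
\]
With $w^*_i=w^*(x_i)$ we have $\E Z_i(\ell)=\pi_i\ell(w_i^*)$, where $\pi_i=1/(2+2w^*_i)\in[1/(4B),1]$. The algorithm chooses a critic $\hat\ell$ that maximizes $\sum_iZ_i(\ell_i)$. Take $n=O(d\eps^{-2}\log^3(2d/\eps))$ large enough that $n\ge\Gamma/(\eps\tau)$.

For the analysis, fix $g\in\W^+$ with $\E_P|w^*-g|\le\eta$. Define
\[
\Delta_i(\ell)=f(g_i)-\ell_i(g_i),\qquad L(\ell)=\sum_i\pi_i\Delta_i(\ell)_+,\qquad \xi(\ell)=\sum_i\big(Z_i(\ell_i)-\E Z_i(\ell_i)\big).
\]
A union bound over all critics would lose a factor of $1/\eps$ in the sample size. We avoid this by charging most of the noise of a critic to its own loss.

\begin{lemma}\label{lem:noise}
With probability $1-1/n$, every critic satisfies $|\xi(\ell)|\le L(\ell)/2+O(\eps n)$.
\end{lemma}
\begin{proof}
In each box let $A^*=\{i\in A:G_i(g_i)\ge4\eps\}$. For $i\in A_k\setminus A^*$, fix a tangent as in Lemma~\ref{lem:critic}(3), and call the \emph{other} tangent the default. Given a critic $\ell$, let $E_k$ be the set of $i\in A_k\setminus A^*$ where $\ell_i$ is not the default. Then
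\begin{equation}\label{eq:charge}
L(\ell)\ge\sum_k|E_k|\gamma_k/(8B).
\end{equation}

Let $\ell^\circ$ be obtained from $\ell$ by switching to the default on every $E_k$. It is determined by the box and the sides on $A^*$. By Lemmas~\ref{lem:boxes} and~\ref{lem:sides}, there are $e^{O(\Gamma)}$ possibilities for it. Hoeffding's inequality gives $|\xi(\ell^\circ)|=O(\sqrt{n\Gamma})=O(\eps n)$ for all of them, with probability $1-1/(2n)$.

The difference $\xi(\ell)-\xi(\ell^\circ)$ is a sum over the coordinates in $\bigcup_kE_k$. Apply Lemma~\ref{lem:sides} to the function that defined $A_k$. It shows that there are $e^{O(\Gamma)}$ possibilities for the box, the index $k$ and the set $E_k$. So with probability $1-1/(2n)$, the sum over every such $E_k$ has absolute value at most
\[
O\big(\sqrt{|E_k|\Gamma}\big)\le|E_k|\gamma_k/(16B)+O(\Gamma/\gamma_k).
\]
Add these bounds, using \eqref{eq:charge}, \eqref{eq:budget} and $\Gamma/\tau\le\eps n$.
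\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secant}]
Let $r=\sum_i|w_i^*-g_i|$. Every critic satisfies
\[
\sum_iZ_i(\ell_i)=\sum_i\pi_if(g_i)-\sum_i\pi_i\Delta_i(\ell)+\xi(\ell)+O(r).
\]
Compare $\hat\ell$ with the critic $\ell'$ of Lemma~\ref{lem:critic}(2), which has $L(\ell')\le3\eps n$. On the event of Lemma~\ref{lem:noise}, Lemma~\ref{lem:critic}(1) and maximality give
\[
L(\hat\ell)-9\eps n\le\sum_i\pi_i\Delta_i(\hat\ell)\le L(\ell')+|\xi(\ell')|+|\xi(\hat\ell)|+O(r)\le\frac{L(\hat\ell)}2+O(\eps n+r).
\]
So $L(\hat\ell)=O(\eps n+r)$. Using Lemma~\ref{lem:critic}(1) once more, $\sum_i|\Delta_i(\hat\ell)|=O(\eps n+r)$. Off the event, this sum is $O(n)$. Now also average over the points. Since $\E r\le B\eta n$, we obtain
\begin{equation}\label{eq:insample}
\E\Big[\frac1n\sum_i\big|f(w^*_i)-\hat\ell_i(w^*_i)\big|\Big]=O(\eps+\eta).
\end{equation}

It remains to define a line at an arbitrary point $x$. Draw the sample, the coins and a uniform index $j\in[n]$ once. Given $x$, replace $x_j$ by $x$, set $\omega_j=0$, run the whole construction, and let $\ell_{u(x),v(x)}$ be the line $\hat\ell_j$. The label $y_j$ is not used. For an independent $x\sim\mu$, this run is distributed as the original run conditioned on $\omega_j=0$, an event of probability $1/2$. So the expected error at $x$ is at most twice \eqref{eq:insample}. Finish with $P\le2\mu$ and Markov's inequality.
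\end{proof}

\section{Attribution from secants}\label{sec:attr}

The secants estimate the contribution of every group. To prove Theorem~\ref{thm:attr} we need one weight function that reproduces all these estimates. We find a randomized one by no-regret learning, and then fix its randomness point by point.

\begin{proof}[Proof of Theorem~\ref{thm:attr}]
It suffices to obtain error $O(\eps)$ for $\eps$-close pairs, with $d=1+\sd_f(\W,\eps)$. Add $\X^+$ to $\mC$. Let $\phi_1(t)=t$ and $\phi_2(t)=t\log t$, and put
\[
M_{C,k}(w)=\E_P[1_C\,\phi_k(w)].
\]
First run the algorithm of Theorem~\ref{thm:secant}. Each step below uses $n=\tilde O((V+1)/\eps^2)$ fresh samples or fewer, and succeeds with probability at least $0.99$.

\emph{Targets.} We have $M_{C,1}(w^*)=R(C)$. Also $M_{C,2}(w^*)$ is within $O(\eps)$ of \eqref{eq:linear} for the learned lines, for all $C$ at once. By uniform convergence we obtain numbers $m_{C,k}$ within $O(\eps)$ of $M_{C,k}(w^*)$.

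\emph{A net.} Let $\mC'\subseteq\mC$ contain one set for each trace on a sample from $P$. Then $|\mC'|\le(n+1)^{V+1}$. By uniform convergence for symmetric differences, each $C\in\mC$ differs from some member of $\mC'$ on $P$-mass at most $\eps$.

\emph{Intervals.} Take a pooled sample, in which $x$ occurs $N_x$ times with mean label $\bar y_x$. Put
\[
I_x=\Big\{t\in I:\ \Big|\frac t{1+t}-\bar y_x\Big|\le\sqrt{\log n/N_x}\Big\},
\]
with $I_x=I$ if $N_x=0$. By Hoeffding's inequality, $w^*(x)\in I_x$ for all $x$. By a Chernoff bound, $N_x\ge n\mu(x)/2$ whenever $\mu(x)\ge16\log n/n$. Hence $P(x)|I_x|^2=O(\log n/n)$ for every $x$, and
\begin{equation}\label{eq:atoms}
\sum_xP(x)^2|I_x|^2=O(\log n/n).
\end{equation}

\emph{Randomized weights.} Run Hedge with experts $j=(C,k,\pm)$ for $C\in\mC'$. Put $h_j(x,t)=\pm(1_C(x)\phi_k(t)-m_{C,k})$. In round $s\in[n]$, given the distribution $p_s$ on experts, let $w_s(x)$ minimize $\sum_jp_s(j)h_j(x,t)$ over $t\in I_x$. Since $w^*(x)$ is a feasible choice,
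\[
\sum_jp_s(j)\,\E_P[h_j(x,w_s(x))]\le O(\eps).
\]
Draw $x_s\sim P$, and give expert $j$ the gain $h_j(x_s,w_s(x_s))$. Apply the regret bound, and apply Azuma's inequality to Hedge and to each expert. For all $C\in\mC'$ and both $k$, this gives
\[
\Big|\frac1n\sum_sM_{C,k}(w_s)-m_{C,k}\Big|\le O(\eps)+O\Big(\sqrt{\log(2|\mC'|)/n}\Big)=O(\eps).
\]

\emph{Fixing the randomness.} For each $x$ choose $s(x)\in[n]$ uniformly and independently, and put $\tilde w(x)=w_{s(x)}(x)$. Then $M_{C,k}(\tilde w)$ is a sum of independent terms with ranges $O(P(x)|I_x|)$. By \eqref{eq:atoms} and Hoeffding's inequality, it is within $O(\sqrt{\log(2|\mC'|)\log n/n})=O(\eps)$ of its mean for all $C\in\mC'$. By the net property, $|M_{C,k}(\tilde w)-M_{C,k}(w^*)|=O(\eps)$ for all $C\in\mC$.

\emph{Conclusion.} Taking $C=\X^+$ shows that $\E_P[\tilde w]=1+O(\eps)$. So $|Q(C)-R(C)|=O(\eps)$. Moreover
\[
\KL{Q|_C}{P|_C}=\frac{M_{C,2}(\tilde w)}{M_{C,1}(\tilde w)}-\log\frac{M_{C,1}(\tilde w)}{P(C)},
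\]
and likewise for $R$ and $w^*$. The ratio $M_{C,1}/P(C)$ lies in $I$, and $M_{C,2}/P(C)$ is bounded. The right side is Lipschitz in these two ratios. So the conditional divergences differ by $O(\eps/P(C))=O(\eps/R(C))$.
\end{proof}

\section{(No) Estimation under straddling}\label{sec:lower}

We prove the lower bounds in Theorem~\ref{thm:main}. Put $\gamma=K\eps$, and suppose that $\W$ $\gamma$-straddles $N$ points around $g$.

Each bound uses two priors on pairs. With probability $0.95$ under each prior, the pair will be admissible and its divergence will lie on a prescribed side of an interval of length $\Omega(\gamma)$. For large $K$ this length exceeds $2\eps$. An estimator then distinguishes the priors with advantage at least $1/3-0.1$. So it is enough to show that the laws of the samples are within total variation distance $0.1$. Because of the term $-O(\eps^{-2})$, we may assume that the bound being proved exceeds any fixed multiple of $\eps^{-2}$.

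\subsection{Extracting a cube}

Straddling only provides inequalities. The exact values of a function could reveal which function it is, so we first make the values nearly fixed.

\begin{lemma}\label{lem:cube}
There are $m=\Omega(N/\log^2N)$ points $x_i$, and numbers $a_i<c_i=g(x_i)<b_i$ in $I$ with $J(a_i,c_i,b_i)\ge\gamma$, such that each $z\in\prod_i\{a_i,b_i\}$ is within $1/N$ of some $w^z\in\W$ at all $m$ points. If $\W$ or $\log\W$ is convex, we can take $m=N$, and $\W$ realizes all of $\prod_i[a_i,b_i]$ exactly.
\end{lemma}
\begin{proof}
Let $a_i',b_i'$ be the given thresholds. Take a grid in $I$ with $O(N)$ points and spacing at most $1/N$ that includes both endpoints. Round the values of the $2^N$ witnesses away from $g$. Apply Lemma~\ref{lem:cover} to these vectors, with $T_i=\{(a,a,b):a\le a'_i,\ b\ge b'_i\}$.

Each product in the cover holds at most one of the vectors. So they contain a pattern whose size $m$ satisfies $N\log2\le O(m\log^2N)$. Its intervals contain the original ones, so the Jensen gaps are still at least $\gamma$.

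Now let $\W$ be convex and $z\in\prod_i[a'_i,b'_i]$. For every vector $y$, the witness $w$ chosen by the signs of $y$ has $\langle y,w-z\rangle\ge0$. So no hyperplane separates $z$ strictly from the witnesses, and $z$ is in their convex hull. The same argument applies to $\log\W$.
\end{proof}

Below, $Z_i$ is the $\{a_i,b_i\}$-valued variable with mean $c_i$, and $\rho=1/(4B)$. We specify $P$ and $R$ on the $m$ points, and put the remaining mass on $\bot$. Suppose that $P(\X)\le1/(2B)$. Then $R(\X)\le1/2$, and $w^*(\bot)\in[1/2,2]\subseteq I$. In this range the contribution of $\bot$ to $D_f$ is a Lipschitz function of $P(\X)$ and $R(\X)$.

\subsection{Exact models}

We prove the bound $\Omega(\sqrt m)$ for $\eta=0$. Let $P(x_i)=\rho/m$. For $z\in I^m$ let $R_z(x_i)=\rho z_i/m$ and $F(z)=D_f(R_z\|P)$. The first prior is the single pair $(P,R_c)$. The second draws independent $z_i\sim Z_i$ and uses the weights $w^z$. Both give $0$-close pairs.

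Apply Jensen's inequality to the term of $\bot$. This gives $\E F(z)\ge F(c)+\rho\gamma$. Each coordinate affects $F$ by $O(1/m)$, so $F(z)$ has variance $O(1/m)$. Replacing $z$ by $w^z$ changes $F$ by $O(1/N)$. So under the second prior the divergence exceeds $F(c)+\rho\gamma/2$ with probability $0.99$.

Consider a sequence of $n\le m$ samples that visits a set $S$ of the $m$ points, each once. Its probability under $R_z$ is $R_z(\bot)^{n-|S|}\prod_{i\in S}(\rho z_i/m)$. We have
\[
\E[R_z(\bot)\mid z_S]\ge R_c(\bot)-\rho Bn/m\ge(1-n/m)R_c(\bot).
\]
By Jensen's inequality and independence, the average probability of the sequence is at least $1-n^2/m$ times its probability under $R_c$. Under $R_c$, some $x_i$ is repeated with probability at most $n^2/m$. Replacing $z$ by $w^z$ adds at most $n/N$ to the distance. So the total variation distance is at most $2n^2/m+n/N$, which is below $0.1$ when $n\le\sqrt m/10$. \qed

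\subsection{Approximate models and convex models}

Beyond $\sqrt m$ samples, collisions could expose the random weights. We hide them by moment matching, using a small amount of mass on which the model is wrong. Put $\beta=\eta/10$ for the bound $\Omega(\eta N/\log^4N)$, and $\beta=1$ in the convex case. Let $k=\lceil\log_2m\rceil$ and $M=1+2k^2/\beta$. Both remaining claims follow from a lower bound of $\Omega(m/M)$.

\begin{lemma}\label{lem:moments}
There are random variables $\lambda^+,\lambda^-\in[0,M]$ with equal moments of orders $2,\dots,k$, such that $\E\lambda^+-\E\lambda^-=1/2$ and $\E\lambda^-\le\beta/2$.
\end{lemma}
\begin{proof}
Let $p$ be a polynomial of degree at most $k$ with $|p|\le1$ on $[1,M]$. By the extremal property of the Chebyshev polynomials,
\[
|p(0)|\le\cosh\big(k\operatorname{arccosh}(1+\beta/k^2)\big)\le\cosh\sqrt{2\beta}\le e^\beta\le1+2\beta .
\]
By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[1,M]$, of total variation at most $1+2\beta$, with $\int p\,d\nu=p(0)$ for all $p$ of degree at most $k$. Its total mass is $1$, so its negative part has mass at most $\beta$. Give $\lambda^\pm$ the law $\nu_\pm(d\lambda)/(2\lambda)$ on $[1,M]$, with the remaining probability at $0$. For $1\le j\le k$, the $j$th moments differ by $\frac12\int\lambda^{j-1}d\nu$. This is $1/2$ for $j=1$, and $0$ otherwise.
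\end{proof}

Under the first prior, each $i$ independently takes one of two types, with equal probability. Either $\lambda_i\sim\lambda^+$ and independently $z_i\sim Z_i$, or $\lambda_i\sim\lambda^-$ and $z_i=c_i$. The second prior exchanges $\lambda^+$ and $\lambda^-$. In both cases set
\[
P(x_i)=\rho\lambda_i/m,\qquad R(x_i)=z_iP(x_i).
\]
Between the priors, the moment $\E[\lambda_i^jz_i^l]$ differs by
\begin{equation}\label{eq:match}
\tfrac12\big(\E(\lambda^+)^j-\E(\lambda^-)^j\big)\big(\E Z_i^l-c_i^l\big)=0\qquad(0\le l\le j\le k).
\end{equation}

\emph{Separation.} We have $\E\lambda_i\le1$ and $\E\lambda_i^2\le M$. So each of $P(\X)$, $R(\X)$ and $\sum_iP(x_i)f(z_i)$ has standard deviation $O(\sqrt{M/m})$, which we may assume is much smaller than $\eps$. In particular $P(\X)\le1/(2B)$ with probability $0.99$. By \eqref{eq:match}, the first two sums have the same means under both priors. The means of the third differ by at least $\rho\gamma/4$. This gives the required separation.

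\emph{Admissibility.} In the convex case the pair is $0$-close, by Lemma~\ref{lem:cube}. In general, let $E$ be the set of points of type $\lambda^-$. Outside $E$, the weights equal $g$ under the second prior, and they are within $1/N$ of a member of $\W$ under the first. So the pair is $(BP(E)+1/N)$-close. Since $\E[BP(E)]\le\beta/16$ and $\eta N$ is large, it is $\eta$-close with probability $0.99$.

\emph{Indistinguishability.} Give the estimator a Poisson number of samples from each distribution, with mean $n'=\kappa m/M$ for a small constant $\kappa$. With probability $0.99$ it receives at least $n'/2$ of each. Given the pair, all counts are independent.

The laws $\mathrm{Poi}(s)$ and $\mathrm{Poi}(t)$ are within distance $|\sqrt s-\sqrt t|$. So we may replace the two rates at $\bot$ by their means, which do not depend on the prior. The expected cost is $O(\sqrt{n'M/m})=O(\sqrt\kappa)$.

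The rates at $x_i$ are $s=n'\rho\lambda_i/m$ and $t=z_is$, with $s+t\le1/2$. Expand each probability $e^{-s-t}s^pt^q/(p!\,q!)$ in powers of $s$ and $t$. By \eqref{eq:match}, the terms of degree at most $k$ have equal means under the priors. Over all $p$ and $q$, the absolute values of the terms of degree $j$ sum to $(2s+2t)^j/j!\le1/j!$. So the counts at all $m$ points contribute at most $m\sum_{j>k}1/j!=o(1)$ to the distance. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Related work and discussion}\label{sec:related}

The attribution problem comes from \cite{GNRSW}, which builds on multicalibration \cite{HKRR,GRSW}. Estimation under a model for the ratio alone was analyzed in \cite{NWJ}, under entropy conditions that make the ratio learnable. Rates are known for particular classes, including finite alphabets \cite{VV,HJW,BZLV} and smooth densities \cite{KKPW}. Holzmann and Meister \cite{HM} treat smooth ratios without smooth densities. We know of no earlier necessary and sufficient condition that applies to arbitrary classes.

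Whether estimating is easier than learning has been studied for linear prediction \cite{KV}, for testing Boolean classes \cite{BFH}, and through refutation \cite{Vad}. Learning with several guesses was characterized by Charikar and Pabbaraju \cite{CP}, for a learner that observes the values to be guessed. Our learner sees only a noisy bit, and this changes the answer. The class $\{1/2,2\}^\X\cup\{1\}$ is easy to learn with two guesses from exact values, but it has infinite straddle dimension.

Several techniques are borrowed. Lemma~\ref{lem:cover} follows \cite{AHHM}, and it counts shattered configurations as in \cite{ABCH}. Lemma~\ref{lem:noise} is an offset argument in the sense of \cite{LRS}. No-regret dynamics for multi-group constraints appear in \cite{HJZ}, and the use of confidence intervals at heavy points to remove randomness is an idea from \cite{NR}. The moment-matching arguments follow \cite{LNS,CL,WY}. The shape $\sqrt N+\eta N$ in \eqref{eq:lb} parallels tolerant distribution testing \cite{CJKL}.

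Our results concern samples, and the algorithm of Section~\ref{sec:upper} is not computationally efficient in general. We have not optimized the dependence on $B$. For an individual class, the upper and lower bounds differ by powers of $1/\eps$. It would be interesting to find an oracle for $\W$ that lets one learn secants efficiently, as weak agnostic learning does for multicalibration.

\begin{thebibliography}{99}\small
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem{BFRSW} T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. \emph{J. ACM}, 2013.
\bibitem{BFH} E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. \emph{STOC}, 2021.
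\bibitem{BZLV} Y. Bu, S. Zou, Y. Liang, V. Veeravalli. Estimation of KL divergence: optimal minimax rate. arXiv:1607.02653.
\bibitem{CL} T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{CJKL} C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. \emph{COLT}, 2022.
\bibitem{CP} M. Charikar, C. Pabbaraju. A characterization of list learnability. \emph{STOC}, 2023.
\bibitem{FS} Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 1997.
\bibitem{GNRSW} P. Gopalan, N. Narodytska, O. Reingold, V. Sharan, U. Wieder. KL divergence estimation with multi-group attribution. arXiv:2202.13576.
\bibitem{GRSW} P. Gopalan, O. Reingold, V. Sharan, U. Wieder. Multicalibrated partitions for importance weights. \emph{ALT}, 2022.
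\bibitem{HJZ} N. Haghtalab, M. Jordan, E. Zhao. A unifying perspective on multi-calibration: game dynamics for multi-objective learning. \emph{NeurIPS}, 2023.
\bibitem{HJW} Y. Han, J. Jiao, T. Weissman. Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.
\bibitem{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{HM} H. Holzmann, A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412.
\bibitem{KS} M. Kearns, R. Schapire. Efficient distribution-free learning of probabilistic concepts. \emph{JCSS}, 1994.
\bibitem{KV} W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{KKPW} A. Krishnamurthy, K. Kandasamy, B. P\'oczos, L. Wasserman. Nonparametric estimation of R\'enyi divergence and friends. \emph{ICML}, 2014.
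\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{NWJ} X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{NR} G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. Preprint, 2026.
\bibitem{Vad} S. Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem{VV} G. Valiant, P. Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\bibitem{WY} Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 2016.
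\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}

Throughout, $f(t)=t\log t$.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Theorem~\ref{thm:main} shows that (1) and (4) are equivalent. Theorem~\ref{thm:attr} shows that (4) implies (2). Given (2), take $\mC=\{\X^+\}$. The output weights are known and bounded, so $\KL QP$ can be estimated from fresh samples of $P$. This gives (1).

By \eqref{eq:interp} and the Lipschitz bound,
\[
\frac{\min(|t-u|,|t-v|)^2}{2B}\le|f(t)-\ell_{u,v}(t)|\le2\Lambda\min(|t-u|,|t-v|).
\]
The left inequality and Theorem~\ref{thm:secant} show that (4) implies (3). The right inequality and \eqref{eq:linear} show that (3) implies (1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fat}]
By \eqref{eq:interp}, $J(a,c,b)\le B(b-a)^2/8$. So an $\eps$-straddled set is $\sqrt{2\eps/B}$-shattered, and finite fat-shattering dimension implies finite straddle dimension.

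(1) Suppose that a set is $\gamma$-shattered around $(r_i)$. The separation argument in Lemma~\ref{lem:cube} shows that some $g\in\W$ takes the values $r_i$. By \eqref{eq:interp}, the set is $\gamma^2/(2B)$-straddled.

(2) Let $\W'=\{sw:w\in\W,\ B^{-2}\le s\le B^2\}$. We apply Theorem~\ref{thm:main} to $\W'$, with $B^3$ in place of $B$.

Suppose that $\W$ has finite fat-shattering dimension at all scales. By \cite{ABCH}, this property is equivalent to distribution-free uniform convergence of means. So it passes to $\W'$. The true weights $w/\E_P[w]$ lie in $\W'$, so the divergence can be estimated.

Conversely, suppose that we have an estimator under the promise in (2). If $(P,R)$ is $0$-close to $\W'$, then $(P|_\X,R|_\X)$ satisfies that promise. By the chain rule, $\KL RP$ equals $R(\X)\KL{R|_\X}{P|_\X}$ plus the divergence between the two laws of $1_\X$. The first term is negligible unless both samples contain many points of $\X$. So both terms can be estimated, and $\W'$ has finite straddle dimension at all scales.

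Now let $\W$ $\gamma$-shatter $N$ points around $(r_i)$, and let $w_0$ be the witness for $S=\emptyset$. The ratios $r_i/w_0(x_i)$ lie in $[1,B^2]$. So $\Omega(\gamma N)$ of them are within $\gamma/(2B)$ of a single $s\in[1,B^2]$. At these points $g=sw_0\in\W'$ is within $\gamma/2$ of $r_i$. Hence $\W'$ straddles them at scale $\gamma^2/(8B)$, and $N$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
(1) Let $\X=[d]\times\mathbb N\times\{\pm1\}$. Let $\W$ consist of the functions
\[
w(j,x,s)=1+s\,z(j,x)/2,
\]
where each block $z(j,\cdot)$ takes values either in $\{0,1\}$ or in $\{0,-1\}$. At a straddled point we must have $g=1$, and the witnesses have $z=\pm1$. Two straddled points in one block would require a witness with both signs in that block. So the dimension is at most $d$.

We use the following consequence of Bernstein's theorem on approximating $|\theta|$ \cite{LNS,CL}. For each $k$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments, whose values of $\E|\theta|$ differ by $\Omega(1/k)$. Take $k=\lceil\log_2d\rceil$, and let $r\le1$ be a large constant multiple of $\eps k$.

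Let $P$ be uniform on $[d]\times[T]\times\{\pm1\}$. Under prior $h$, draw independent $\theta_j\sim\nu_h$. Independently for each $(j,x)$, set $z(j,x)=\operatorname{sign}\theta_j$ with probability $r|\theta_j|$, and $z(j,x)=0$ otherwise. These weights are exactly normalized. The divergence is a positive constant times the average of $|z|$. For large $T$ it has standard deviation $O(r/\sqrt d)$, and its means under the priors differ by $\Omega(r/k)$. So the priors are separated by more than $2\eps$.

As $T\to\infty$, repetitions of $(j,x)$ become negligible. Given $\theta$, the signs $s$ observed in block $j$ are then independent, with mean $r\theta_j/2$. Suppose that there are $N_j$ of them. Relative to the uniform law, their density has Fourier coefficient $(r/2)^{|S|}\E\theta^{|S|}$ at $S\subseteq[N_j]$. By Parseval's identity, the two laws are within total variation distance $(\sum_{l>k}\binom{N_j}{l}r^{2l})^{1/2}$. Also $\E\binom{N_j}l\le(n/d)^l/l!$. For $n\le d/r^2$, the total distance is therefore at most $d(\sum_{l>k}1/l!)^{1/2}=o(1)$.

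(2) Let $\X=[d]$ and $\W=\{1/2,3/2\}^\X\cup\{1\}$, which straddles all of $\X$. If $P(\X)$ is below a small multiple of $\eps$, then $0$ is a good estimate. Otherwise $O(\sqrt d/\eps)$ samples include any desired multiple of $\sqrt d$ points of $\X$.

Take norms over $\X$. The standard collision estimates \cite{BFRSW} of $\|P\|_2^2$, $\langle P,R\rangle$ and $\|R\|_2^2$ have relative variance $O((n\|P\|_2)^{-1}+(n\|P\|_2)^{-2})$, and $\|P\|_2\ge P(\X)/\sqrt d$. So all three can be found within one percent. The ratio $\|R-P\|_2^2/\|P\|_2^2$ is $0$ if $w\equiv1$, and $1/4$ otherwise. Hence we learn which case holds. In either case one known line is exact on all of $\X$. The divergence is then a Lipschitz function of $P(\X)$ and $R(\X)$, which we estimate from $O(\eps^{-2})$ samples.
\end{proof}

\end{document}
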